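# Smooth feature maps for learning the kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

The feature space formulation of learning the kernel starts from a feature map for a parameterized family of kernels. We determine how much of the smoothness of the family a feature map can inherit, with bounds independent of the inputs. With one parameter, smoothness $s$ always yields a feature map of smoothness $s/2$ if and only if $s$ is not one of the numbers $4,6,8,\dots$. In particular, the sum of squares theorems of Fefferman–Phong and Bony fail for operator–valued functions of one variable, although their analogues hold at every neighboring exponent. With two parameters, even an analytic family may have no feature map of smoothness greater than one.

## 1 Introduction

This paper concerns the problem of learning a kernel in the convex hull of a family $\{G(\theta):\theta\in\Theta\}$ of kernels on a set $\mathcal X$, see [1]. Micchelli and Pontil [13] showed that this problem is equivalent to the regularization problem

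$$\min\Big\{q\big((L(\Phi(\cdot,x_j)):j\in\mathbb N_m),\,\|L\|^2\big):\ L\in C^*(\Theta,\mathcal W)\Big\}.\tag{1.1}$$

Here $q$ is an error function, $\mathcal W$ is a Hilbert space and $\Phi:\Theta\times\mathcal X\to\mathcal W$ is a *feature map* for $G$, that is,

$$G(\theta)(x,y)=\langle\Phi(\theta,x),\Phi(\theta,y)\rangle,\qquad \theta\in\Theta,\ x,y\in\mathcal X.\tag{1.2}$$

They also showed that (1.1) has a solution of the form $L(\Psi)=\sum_i\langle w_i,\Psi(\theta_i)\rangle$ with at most $m+1$ terms. One may therefore optimize over the atoms $\theta_i$, and gradient methods of this kind assume that the features are smooth in $\theta$, see [4].

However, equation (1.2) determines $\Phi$ only up to an isometry depending on $\theta$. In [13] the continuity of $\Phi$ is inferred from that of $G$. We ask what a well chosen feature map really inherits: *if $G$ is smooth in $\theta$, how smooth can $\Phi$ be, uniformly in the number and position of the inputs?*

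For a single input this is a classical question about sums of squares. Fefferman and Phong [9] proved that a nonnegative $C^{3,1}$ function is a sum of squares of $C^{1,1}$ functions. Bony [2] proved that a nonnegative $C^{2k}$ function of one variable is a sum of two squares of $C^k$ functions. The same halving holds in all Hölder classes in one variable, see the account in [12], but not in many variables [3].

For finitely many inputs, the square root of a positive semi-definite $C^2$ matrix function is Lipschitz [10, 15]. Korobenko and Sawyer [11] obtained $C^{2,\alpha}$ factors for matrices which are comparable to their diagonal and satisfy additional differential inequalities. For arbitrarily many inputs, Rosenblum's theorem [16] factors operator–valued trigonometric polynomials. Our main result treats general operator–valued functions of one variable at every Hölder exponent, and the answer differs from the scalar one.

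In Section 2 we state this result, whose proof is completed in Section 6. In Section 3 we construct the example responsible for the exceptional exponents. Section 4 deals with several parameters. In Section 5 we construct smooth feature maps from a sequence of regularization problems. We close with some open questions.

## 2 Main result

In this section we define the smoothness of a family of kernels, express it in terms of operators and state the theorem.

### 2.1 Smooth families of kernels

As in [13], $\mathcal A(\mathcal X)$ is the set of real kernels $K$ whose matrices $K_{\mathbf x}=(K(x_i,x_j))$ are symmetric and positive semi-definite for all finite $\mathbf x\subseteq\mathcal X$. The subset for which they are positive definite is $\mathcal A_+(\mathcal X)$. We write $\mathbb N_m=\{1,\dots,m\}$, $\mathbb T=\mathbb R/2\pi\mathbb Z$, $(\cdot,\cdot)$ for the Euclidean inner product and $\Delta$ for the Kronecker kernel. The letter $\kappa$ denotes constants which, unless we say otherwise, depend only on the smoothness exponent.

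Some uniformity in the inputs must be assumed, even for continuity.

**Example 1.** Let $\mathcal X=\mathbb R$, $\Theta=[1,\infty]$, $G(\theta)(x,y)=e^{-\theta(x-y)^2}$ and $G(\infty)=\Delta$. Every entry of $G$ is continuous on $\Theta$. If every $\Phi(\cdot,x)$ were continuous, the uncountable orthonormal set $\{\Phi(\infty,x):x\in\mathbb R\}$ would lie in the separable closed span of $\{\Phi(n,x):n\in\mathbb N,\,x\in\mathbb Q\}$. So $G$ has no continuous feature map. This does not affect the equivalence in [13], which needs features only at finitely many inputs.

Let $s=l+\alpha$, where $l\ge0$ is an integer and $0<\alpha\le1$. For a function $\Psi$ from $\mathbb T^d$ into a Banach space, let $\|\Psi\|_s$ be the maximum of the uniform norms of its derivatives of order at most $l$ and the $\alpha$–Hölder constants of those of order $l$. Thus $\|\cdot\|_4$ is the $C^{3,1}$ norm.

**Definition 2.1.** *Let $R\in\mathcal A(\mathcal X)$. A map $G:\mathbb T^d\to\mathcal A(\mathcal X)$ has smoothness $s$ relative to $R$ if, for all $m$, all $\mathbf x=\{x_j:j\in\mathbb N_m\}$ and all $c\in\mathbb R^m$,*

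$$\|(c,G_{\mathbf x}(\cdot)c)\|_s\le(c,R_{\mathbf x}c).$$

*For a feature map $\Phi$, we denote by $\|\Phi\|_{r,R}$ the least $M\in[0,\infty]$ such that, for all $\mathbf x$ and $c$,*

$$\Big\|\sum_{j\in\mathbb N_m}c_j\Phi(\cdot,x_j)\Big\|_r\le M\,(c,R_{\mathbf x}c)^{1/2}.$$

The functions $\Gamma=\sum_jc_j\Phi(\cdot,x_j)$ are those which represent the solution of (1.1) in [13]. The first condition controls $\|\Gamma(\cdot)\|^2$ and the second controls $\Gamma$ itself. A family given on an open interval can be made periodic by a smooth cutoff and a change of scale, so our positive results apply on its compact subintervals.

### 2.2 Operator formulation

Suppose that $G$ has smoothness $s$ relative to $R$. Let $H$ be the complexified reproducing kernel Hilbert space of $R$. The equation

$$\langle T(\theta)R(x,\cdot),R(y,\cdot)\rangle=G(\theta)(x,y)\tag{2.1}$$

defines operators $0\le T(\theta)\le I$ on $H$, and the derivatives of $G$ define bounded self-adjoint operators in the same way. The norm of a self-adjoint operator is that of its quadratic form. Applying this to the derivatives and Taylor remainders gives $\|T\|_s\le1$ in the operator norm.

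If $T=F^*F$ with $F(\theta):H\to\mathcal W$, then $\Phi(\theta,x)=F(\theta)R(x,\cdot)$ is a feature map and $\|\Phi\|_{r,R}\le\|F\|_r$. Here we regard $\mathcal W$ as a real Hilbert space by taking the real part of its inner product.

### 2.3 Inherited smoothness

**Theorem 2.1.** *Let $s>0$.*

1. *If $s\notin\{4,6,8,\dots\}$, then every $G:\mathbb T\to\mathcal A(\mathcal X)$ of smoothness $s$ relative to a kernel $R$ has a feature map with $\|\Phi\|_{s/2,R}\le\kappa$, where $\kappa$ depends only on $s$.*
2. *If $s\in\{4,6,8,\dots\}$, then there is a map $G:\mathbb T\to\mathcal A_+(\mathbb N)$ of smoothness $s$ relative to $\Delta$ such that every feature map satisfies $\sup_x\|\Phi(\cdot,x)\|_{s/2}=\infty$.*

For the exceptional values of $s$, the first part still provides every exponent below $s/2$. No exponent above $s/2$ is ever guaranteed. To see this, fix for the rest of the paper a smooth function $\chi\ge0$ supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. The functions $\delta^s\chi^2(\theta/\delta)$, $0<\delta<1$, are bounded in $\|\cdot\|_s$. By Taylor's formula at $-\delta$, any $\Gamma$ with this squared norm satisfies $\|\Gamma\|_r\ge\delta^{s/2-r}$.

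Our construction also handles all orders of smoothness at once, and no kernel $R$ needs to be specified in the following case.

**Corollary 2.1.** *Let $\mathcal X=\mathbb T^n$ and $G:\mathbb T\to\mathcal A(\mathcal X)$. If $G(\theta)(x,y)$ is infinitely differentiable, respectively real analytic, in $(\theta,x,y)$, then $G$ has a feature map which is infinitely differentiable, respectively real analytic, in $(\theta,x)$.*

Both statements are proved in Section 6.

## 3 A critical example: finitely many inputs

In this section we show that, at the exceptional exponents, the norm of the best feature map can grow like the square root of the number of inputs.

**Proposition 3.1.** *Let $k\ge2$ be an integer. For every $m\in\mathbb N$ there is an infinitely differentiable map $G:\mathbb T\to\mathcal A_+(\{0,\dots,m\})$ of smoothness $2k$ relative to $\kappa\Delta$, where $\kappa$ depends only on $k$, such that every feature map satisfies*

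$$\max_j\|\Phi(\cdot,j)\|_k>\tfrac12\sqrt m .$$

The example is built on a binary tree of intervals. Along each branch the contributions to $G^{(2k)}$ alternate in sign and cancel. The contributions to $\Phi^{(k)}$ are forced to be opposite on the two children of each interval, so they accumulate along some branch. The same property of Hilbert space underlies the distortion bound for diamond graphs in [14].

We need two lemmas. Put

$$\omega(t)=\frac1{1+t^2},\qquad\tau=\tan\frac{\pi}{2k+2}\le\frac1{\sqrt3}.$$

**Lemma 3.1.** *Let $e$ be a polynomial of degree less than $k$ with coefficients in a real Hilbert space, let $g(t)=1$ or $g(t)=t$, and set $v=(g\omega e)^{(k)}$. Then $v(-\tau)=-v(\tau)$. Moreover, there is $\eta\in(0,1)$, depending only on $k$, such that $\|v(\tau)\|\ge1$ whenever*

$$\big|\,\|e(t)\|-\sqrt{1+t^2}\,\big|\le\eta,\qquad|t|\le1.\tag{3.1}$$

**Proof.** The polynomial part of $g\omega e$ has degree less than $k$. Partial fractions in the complexified space therefore give

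$$v(t)=(-1)^kk!\ \mathrm{Re}\,\frac{g(i)e(i)}{i\,(t-i)^{k+1}}.$$

Since $\pm\tau-i=-i\sqrt{1+\tau^2}\,\exp(\pm\frac{i\pi}{2k+2})$, the numbers $(\pm\tau-i)^{k+1}$ are opposite. This proves the first claim.

If (3.1) holds with $\eta=0$, then $e(t)=e_0+te_1$ with $e_0,e_1$ orthonormal, and so

$$\|v(\tau)\|=k!\cos^{k+1}\frac\pi{2k+2}\ge2\Big(1-\frac{\pi^2}{24}\Big)>1.$$

Both $\|e(t)\|$ and $\|v(\tau)\|$ are continuous functions of the $k\times k$ Gram matrix of the coefficients of $e$, and (3.1) confines this matrix to a compact set. The second claim follows. ∎

**Lemma 3.2.** *Let $k\ge1$ be an integer and let $\Phi_n:\mathbb T\times\mathcal X\to\mathcal W_n$ be feature maps for families $G_n$ which converge pointwise to $G$. Suppose that $\sup_n\|\Phi_n(\cdot,x)\|_k<\infty$ for each $x$. Then $G$ has a feature map $\Phi$ such that, for all $\mathbf x$ and $c$,*

$$\Big\|\sum_jc_j\Phi(\cdot,x_j)\Big\|_k\le\sup_n\Big\|\sum_jc_j\Phi_n(\cdot,x_j)\Big\|_k.$$

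**Proof.** On bounded sequences $(w_n)$ with $w_n\in\mathcal W_n$, define a semi-inner product as the limit of $\langle w_n,w_n'\rangle$ along a free ultrafilter. Let $\mathcal W$ be the associated Hilbert space and put $\Phi=(\Phi_n)$. If $\|\Gamma_n\|_k\le M$ for all $n$, then for $l\le k-2$

$$\|\Gamma_n^{(l)}(\theta+t)-\Gamma_n^{(l)}(\theta)-t\,\Gamma_n^{(l+1)}(\theta)\|\le Mt^2.$$

Hence $(\Gamma_n)$ may be differentiated termwise $k-1$ times, and the uniform and Lipschitz bounds pass to the limit. ∎

**Proof of Proposition 3.1.** Let $0<\lambda<\min(\tau/2,1/m)$. We shall take $\lambda$ small in terms of $k$ and $m$.

*The family.* To each $j\in\mathbb N_m$ and each word $\sigma\in\{\pm1\}^{j-1}$ we attach a center, a local coordinate and an interval of *level* $j$:

$$\theta_\sigma=\tau\sum_{l<j}\sigma_l\lambda^{2l},\qquad t=\lambda^{-2j}(\theta-\theta_\sigma),\qquad I_\sigma=\{\theta:|t|\le1/\lambda\}.$$

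The interval of level one is $[-\lambda,\lambda]$. The two children of $I_\sigma$ are the sets $|t\mp\tau|\le\lambda$, which are disjoint and lie in $|t|<1$. Hence the intervals of each level are disjoint.

Let $g_j(t)=1$ for odd $j$ and $g_j(t)=t$ for even $j$. On each interval of level $j$ put

$$a_j(\theta)=\lambda^{2jk}\,\frac{\chi(\lambda t)\,g_j(t)}{\sqrt{1+t^2}},\qquad b_j(\theta)=\lambda^{2jk-1}\chi(\lambda t)\sqrt{1+t^2},$$

and let $a_j=b_j=0$ on the rest of $\mathbb T$. We define the positive semi-definite matrix $G(\theta)$ by

$$(c,G(\theta)c)=\sum_{j\in\mathbb N_m}\big(c_0a_j(\theta)+c_jb_j(\theta)\big)^2.\tag{3.2}$$

*Smoothness.* Let $(c,c)=1$. The derivative of order $2k$ of the $j$-th term of (3.2) is

$$\frac{d^{2k}}{dt^{2k}}\Big[\chi^2(\lambda t)\Big(c_0^2\,g_j^2\omega+2c_0c_j\lambda^{-1}g_j+c_j^2\lambda^{-2}(1+t^2)\Big)\Big].\tag{3.3}$$

The first summand contributes at most $\kappa$, because all derivatives of $g_j^2\omega$ are bounded. The other two contribute at most $\kappa\lambda^{2k-4}\le\kappa$. This is where we use $k\ge2$.

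For $|t|<1$ the last two summands contribute nothing, and $g_j^2\omega$ equals $\omega$ or $1-\omega$. There, (3.3) equals $(-1)^{j+1}c_0^2\,\omega^{(2k)}(t)$.

Given $\theta\in[-\lambda,\lambda]$, let $l$ be the deepest level of an interval containing it. At every level $j<l$ its local coordinate is within $\lambda$ of $\pm\tau$. Since $\omega^{(2k)}$ is even, these levels form an alternating sum up to errors of order $\lambda$. Therefore

$$|(c,G^{(2k)}(\theta)c)|\le\kappa+|\omega^{(2k)}(\tau)|+\kappa m\lambda,$$

and the right hand side is bounded in terms of $k$ alone. The lower derivatives are bounded as well, because $G$ vanishes outside $[-\lambda,\lambda]$.

*The lower bound.* Suppose that $G$ has a feature map for which all the functions $\Gamma_j=\Phi(\cdot,j)$ satisfy $\|\Gamma_j\|_k\le M:=\frac12\sqrt m$. Lipschitz curves in a Hilbert space are differentiable almost everywhere, so $\Gamma_j^{(k)}$ exists almost everywhere and has norm at most $M$.

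For a word $\sigma$ of length $j-1$, put

$$f_\sigma(t)=\lambda^{1-2jk}\,\Gamma_j(\theta_\sigma+\lambda^{2j}t),\qquad|t|\le1.$$

Since $\|\Gamma_j(\theta)\|=b_j(\theta)$, we have $\|f_\sigma(t)\|^2=1+t^2$. Also $\|f_\sigma^{(k)}\|\le\lambda M$. Let $e_\sigma$ be the Taylor polynomial of $f_\sigma$ at zero of degree $k-1$. All derivatives of $f_\sigma-e_\sigma$ up to order $k$ are bounded by $\lambda M$ on $[-1,1]$.

We take $\lambda M\le\eta$. Then the coefficients of $e_\sigma$ are bounded by $\kappa$, and by Lemma 3.1 the vector $v_\sigma=(g_j\omega e_\sigma)^{(k)}(\tau)$ satisfies $\|v_\sigma\|\ge1$ and

$$\|(g_j\omega f_\sigma)^{(k)}(t)\mp v_\sigma\|\le\kappa\lambda(1+M)\quad\text{for almost all $t$ with }|t\mp\tau|\le\lambda.\tag{3.4}$$

We now choose a branch. Set $u_0=0$ and $u_j=u_{j-1}+\sigma_jv_{\sigma_1\dots\sigma_{j-1}}$, where the sign $\sigma_j$ makes the inner product of the two summands nonnegative. Then $\|u_m\|^2\ge m$.

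Let $t_1,\dots,t_m$ be the local coordinates along this branch, and consider the interval on which $|t_m-\sigma_m\tau|<\lambda$. On it $|t_j-\sigma_j\tau|\le\lambda$ and $b_j>0$ for every $j$. By (3.2), the vector $(1,-a_1/b_1,\dots,-a_m/b_m)$ is a null vector of $G(\theta)$. Consequently

$$\Gamma_0=\sum_{j\in\mathbb N_m}\frac{a_j}{b_j}\Gamma_j=\sum_{j\in\mathbb N_m}\lambda^{2jk}\,(g_j\omega f_{\sigma_1\dots\sigma_{j-1}})(t_j).$$

We differentiate $k$ times and use (3.4) to get $\|\Gamma_0^{(k)}-u_m\|\le\kappa m\lambda(1+M)$ almost everywhere on this interval. Thus $M\ge\sqrt m-\kappa m\lambda(1+M)$, which is false when $\lambda$ is small.

*Strict positivity.* Fix such a $\lambda$. If every $G+\Delta/n$ had a feature map with $\max_j\|\Phi(\cdot,j)\|_k\le M$, so would $G$, by Lemma 3.2. Hence one of the families $G+\Delta/n$ has all the required properties. ∎

## 4 Kernels with several parameters

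In this section $\Theta=\mathbb T^d$. For $s<2$ the positive square root suffices, as one would expect from [10, 15].

**Proposition 4.1.** *If $0<s<2$ and $G:\mathbb T^d\to\mathcal A(\mathcal X)$ has smoothness $s$ relative to $R$, then it has a feature map for which $\|\Phi\|_{s/2,R}$ is bounded in terms of $s$ and $d$.*

**Proof.** We take $F=T^{1/2}$ and work on a coordinate line. For $s\le1$ the claim follows from the standard inequality

$$\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2},\qquad A,B\ge0.\tag{4.1}$$

For $1<s<2$, Taylor's formula gives $T\pm tT'+t^s\ge0$ for all $t>0$. Taking $t=u^{1/s}$ we obtain $\|(T+u)^{-1}T'(T+u)^{-1}\|\le u^{-1-1/s}$. Differentiating the formula $A^{1/2}=\frac1\pi\int_0^\infty A(A+u)^{-1}u^{-1/2}du$ then shows that

$$\big\|\big((T+\epsilon)^{1/2}\big)'\big\|\le\frac1\pi\int_0^\infty u^{1/2}(u+\epsilon)^{-1-1/s}du=\kappa\,\epsilon^{1/2-1/s}.$$

With $\epsilon=\delta^s$ and (4.1) we get $\|F(\theta+\delta)-F(\theta)\|\le(2+\kappa)\delta^{s/2}$. ∎

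For $s>2$, the first part of Theorem 2.1 fails as soon as $d=2$, and so does Corollary 2.1. We rescale a nonnegative form which is not a sum of squares. This idea comes from [3], and it was used for matrix functions of three variables in [11].

**Proposition 4.2.** *There is a map $G:\mathbb T^2\to\mathcal A_+(\mathbb T)$, real analytic in $(\theta,x,y)$, such that $\sup_x\|\Phi(\cdot,x)\|_r=\infty$ for every feature map and every $r>1$.*

**Proof.** Choi [5] proved that the form

$$(c,C(u)c)=\sum_{i\in\mathbb N_3}c_i^2(u_i^2+2u_{i+1}^2)-2\sum_{i<j}c_ic_ju_iu_j,\qquad c,u\in\mathbb R^3,\quad u_4:=u_1,$$

is nonnegative and is not a sum of squares of bilinear forms. Put $\eta_n=e^{-n^2}$ and $C_n(\theta)=C(\sin\theta_1,\sin\theta_2,\eta_n)+\eta_n^3I$. List the real orthonormal trigonometric basis in order of frequency, split it into consecutive triples $\psi_n:\mathbb T\to\mathbb R^3$, and set

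$$G(\theta)(x,y)=\sum_{n\ge1}e^{-2n}(\psi_n(x),C_n(\theta)\psi_n(y)).$$

This function is analytic. Each $G(\theta)$ belongs to $\mathcal A_+(\mathbb T)$, since every $C_n(\theta)$ is positive definite and a nonzero measure has a nonzero Fourier coefficient.

Suppose that $\sup_x\|\Phi(\cdot,x)\|_{1+\alpha}<\infty$ for some $\alpha\in(0,1]$. By (1.2), $\Phi$ is continuous in $x$, so we may define

$$\Psi_{n,i}(t)=e^n\eta_n^{-1}\int_{\mathbb T}\Phi(\eta_nt,x)\,\psi_{n,i}(x)\,dx,\qquad t\in\mathbb R^2,\ i\in\mathbb N_3.$$

The Gram matrix of these three vectors is $\eta_n^{-2}C_n(\eta_nt)$, which tends to $C(t_1,t_2,1)$. Each $\Psi_{n,i}$ differs from an affine function by $O(e^n\eta_n^\alpha|t|^{1+\alpha})$, which tends to zero.

Evaluating at three noncollinear points shows that the nine coefficients of these affine functions stay bounded. Along a subsequence their Gram matrices converge to a positive semi-definite matrix. After homogenization, this matrix represents Choi's form as a sum of squares of bilinear forms, a contradiction. ∎

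## 5 Factorization by regularization

We return to one parameter. For a continuous function $\Psi$ from $\mathbb T$ into a Banach space, let $E_N(\Psi)$ be its uniform distance from the trigonometric polynomials of degree less than $N$.

**Theorem 5.1.** *Let $T$ be a norm continuous function on $\mathbb T$ whose values are positive semi-definite operators on a complex Hilbert space $H$. Suppose that $E_N(T)\le\varepsilon_N$, where $\varepsilon_1\ge\varepsilon_2\ge\dots>0$ and $\sum_j\sqrt{\varepsilon_{2^j}}<\infty$. Then there are a Hilbert space $\mathcal W$ and a norm continuous family $F(\theta):H\to\mathcal W$ such that $F^*F=T$ and*

$$E_{2N}(F)\le4\sum_{j\ge0}\sqrt{\varepsilon_{2^jN}},\qquad N=1,2,4,8,\dots\tag{5.1}$$

Let $\mathcal P$ be the space of $H$–valued trigonometric polynomials $f=\sum_j\hat f(j)z^j$, where $z$ is the function $\theta\mapsto e^{i\theta}$. We give it the $L^2$ norm $\|f\|^2=\sum_j\|\hat f(j)\|^2$ and put $Q(f)=\langle Tf,f\rangle_{L^2}$. For $n\in\mathbb Z$ we introduce the regularization problem

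$$Q_n(f)=\inf\Big\{Q(f-g)+\sum_{j<n}\varepsilon_{n-j}\|\hat g(j)\|^2:\ g\in\mathcal P,\ \hat g(j)=0\text{ for }j\ge n\Big\}.\tag{5.2}$$

Without the penalty, (5.2) is the error of linear prediction from the past. That quantity is the Schur complement behind the proof of Rosenblum's theorem in [8], see also [7]. The penalty is what makes both of the following estimates hold.

**Lemma 5.1.** *Let $f\in\mathcal P$, $n\in\mathbb Z$ and $N\ge1$.*

1. *If $\hat f(j)=0$ for $j>n-N$, then $Q_n(f)\le\varepsilon_N\|f\|^2$.*
2. *If $\hat f(j)=0$ for $j<n+N$, then $Q(f)-Q_n(f)\le2\varepsilon_N\|f\|^2$.*

**Proof.** For the first claim take $g=f$. For the second, put $\beta_l=\|\widehat{Tf}(n-l)\|^2$ and $u_l=1/\varepsilon_l$ for $l\ge1$, and $u_0=0$. We use $Q(f-g)\ge Q(f)-2\,\mathrm{Re}\langle Tf,g\rangle$ and complete the square in each coefficient of $g$. This gives

$$Q(f)-Q_n(f)\le\sum_{l\ge1}u_l\beta_l=\sum_{l\ge1}(u_l-u_{l-1})\sum_{p\ge l}\beta_p.$$

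If $P$ is an operator–valued trigonometric polynomial of degree less than $N+l$, then $Pf$ has no frequency at or below $n-l$. Hence $\sum_{p\ge l}\beta_p\le\|(T-P)f\|^2$, and so $\sum_{p\ge l}\beta_p\le\varepsilon_{N+l}^2\|f\|^2$. Finally,

$$\sum_{l\ge1}(u_l-u_{l-1})\varepsilon_{N+l}^2\le u_N\varepsilon_N^2+\sum_{l>N}\frac{u_l-u_{l-1}}{u_lu_{l-1}}\le2\varepsilon_N.\qquad∎$$

**Proof of Theorem 5.1.** The number $Q_n(f)$ is the squared distance, in $L^2\oplus\ell^2$, from $(T^{1/2}f,0)$ to the linear subspace of pairs $\big(T^{1/2}g,(\sqrt{\varepsilon_{n-j}}\,\hat g(j))_{j<n}\big)$. Thus $Q_n$ is a Hermitian quadratic form.

Increasing $n$ enlarges the feasible set in (5.2) and lowers the penalty, so $0\le Q_{n+1}\le Q_n\le Q$. Also $Q_n(f)=Q_0(z^{-n}f)$. Since $Q_0-Q_1$ is a nonnegative Hermitian form, there are a Hilbert space $\mathcal W$ and a linear map $V:\mathcal P\to\mathcal W$ with $\|Vf\|^2=Q_0(f)-Q_1(f)$.

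We define bounded operators $F_l:H\to\mathcal W$ by $F_lh=V(z^{-l}h)$, $l\in\mathbb Z$. By linearity and telescoping,

$$V(z^{-n}f)=\sum_jF_{n-j}\hat f(j),\qquad\sum_{a\le n<b}\|V(z^{-n}f)\|^2=Q_a(f)-Q_b(f).\tag{5.3}$$

We shall show that the $F_l$ are the Fourier coefficients of the required function. Consider the shifted Fejér means

$$S_{a,N}(\theta)=\sum_l\Big(1-\frac{|l-a|}N\Big)_+F_l\,e^{il\theta}.$$

Fix $\theta$ and $h\in H$, and let $f=\sum_{j=0}^{N-1}e^{-ij\theta}z^jh$, so that $\|f\|^2=N\|h\|^2$. The first identity in (5.3) gives

$$S_{a,N}(\theta)h=\frac1N\sum_{a\le n<a+N}e^{in\theta}\,V(z^{-n}f).$$

By the Cauchy–Schwarz inequality and the second identity,

$$\|S_{a,N}(\theta)h\|^2\le\frac1N\big(Q_a(f)-Q_{a+N}(f)\big).$$

If $a\ge2N$, the first part of Lemma 5.1 with $n=a$ bounds this by $\varepsilon_N\|h\|^2$. If $a\le-2N$, the second part with $n=a+N$ bounds it by $2\varepsilon_N\|h\|^2$.

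The de la Vallée Poussin mean $D_N=S_{-N,N}+S_{0,N}+S_{N,N}$ has degree less than $2N$, and its $l$-th coefficient is $F_l$ for $|l|\le N$. Comparing the piecewise linear multipliers at the multiples of $N$, we find that

$$D_{2N}-D_N=S_{2N,N}+S_{-2N,N}+\tfrac12\big(S_{3N,N}+S_{-3N,N}\big).$$

The uniform norm of this difference is at most $\frac32(1+\sqrt2)\sqrt{\varepsilon_N}\le4\sqrt{\varepsilon_N}$. Hence $D_1,D_2,D_4,\dots$ converge uniformly to a continuous function $F$ which has Fourier coefficients $F_l$ and satisfies (5.1).

By Lemma 5.1, $Q_n(f)$ tends to $0$ as $n\to\infty$ and to $Q(f)$ as $n\to-\infty$. Parseval's identity and (5.3) now give $\|Ff\|^2=Q(f)$ for every $f\in\mathcal P$. Taking $f=\phi h$, where $|\phi|^2$ runs through the Fejér kernels centered at $\theta$, we conclude that $\|F(\theta)h\|^2=\langle T(\theta)h,h\rangle$. ∎

## 6 Proof of the main result

We divide the proof of Theorem 2.1 into three cases. In the first two, $T$ is the function defined by (2.1), so that $\|T\|_s\le1$.

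**Case 1: $s/2$ is not an integer.** We use the theorems of Jackson and Bernstein [6, Ch. 7]. They state that $E_N(\Psi)\le\kappa N^{-s}\|\Psi\|_s$ and that, for non-integer $r$,

$$\|\Psi\|_r\le\kappa\Big(\max_\theta\|\Psi(\theta)\|+\sup_NN^rE_N(\Psi)\Big).$$

Their proofs, by convolution and by Bernstein's inequality, apply unchanged to functions with values in a Banach space.

Theorem 5.1 with $\varepsilon_N=\kappa N^{-s}$ gives $T=F^*F$. We have $\|F(\theta)\|\le1$, and (5.1) together with the monotonicity of $E_N$ gives $E_N(F)\le\kappa N^{-s/2}$ for all $N$. Hence $\|F\|_{s/2}\le\kappa$.

**Case 2: $s=2$.** Rosenblum's theorem [16], [7, Theorem 2.1] states that a positive semi-definite operator–valued trigonometric polynomial of degree $n$ equals $Y(t)^*Y(t)$ for some $Y(t)=\sum_{l=0}^nY_le^{ilt}$. We fix $\theta$ and apply it to

$$P(t)=T(\theta)+\sin t\;T'(\theta)+(1-\cos t)I.$$

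This is legitimate, because $1-\cos t\ge\frac12\sin^2t$ and so $P(t)\ge T(\theta+\sin t)\ge0$.

The constant term of $P$ is $Y_0^*Y_0+Y_1^*Y_1\le2I$, and therefore $\|Y(\delta)-Y(0)\|\le\sqrt2\,\delta$. For $0<\delta\le1$ we also have $\|P(\delta)-T(\theta+\delta)\|\le2\delta^2$. By (4.1),

$$\|P(\delta)^{1/2}-T(\theta+\delta)^{1/2}\|\le\sqrt2\,\delta.$$

If two operators $A,B$ defined on $H$ satisfy $A^*A=B^*B$, their target spaces can be embedded isometrically in a common Hilbert space in which $A=B$. We use this to identify a given factor of $T(\theta)$ with $Y(0)$, and $Y(\delta)$ with $P(\delta)^{1/2}$. After its target space is enlarged, every factor of $T(\theta)$ is thus within $3\delta$ of a factor of $T(\theta+\delta)$.

We repeat this at $\theta=0,\delta,2\delta,\dots$ and interpolate linearly. The result is a function $X_\delta$ on $[0,3\pi]$, bounded by one and with Lipschitz constant at most three, such that $X_\delta^*X_\delta\to T$ uniformly as $\delta\to0$.

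The functions $\sin(\theta/2)X_\delta(\theta)$ on $[0,2\pi]$ and $\cos(\theta/2)X_\delta(\theta)$ on $[\pi,3\pi]$ vanish at the endpoints. Let $F_\delta$ be the orthogonal sum of their periodic extensions. Then $\|F_\delta\|_1\le5$ and $F_\delta^*F_\delta\to T$. Lemma 3.2 yields a feature map with $\|\Phi\|_{1,R}\le5$.

**Case 3: $s=2k$ with $k\ge2$.** We partition $\mathbb N$ into sets of sizes $2,3,\dots$. Let $G$ be block diagonal, with the family of Proposition 3.1, divided by $\kappa$, as its $m$-th block. It has smoothness $s$ relative to $\Delta$. Every feature map satisfies $\sup_x\|\Phi(\cdot,x)\|_k\ge\frac12\sqrt{m/\kappa}$ for all $m$. This completes the proof of Theorem 2.1. ∎

If we multiply the $m$-th block by $m^{-1/2}$, the conclusion of Case 3 persists and $T^{(2k)}$ becomes norm continuous. So Bony's theorem fails for operators in its original $C^{2k}$ form as well.

**Proof of Corollary 2.1.** The functions $\psi_\xi(x)=\cos(\xi,x)+\sin(\xi,x)$, $\xi\in\mathbb Z^n$, form an orthonormal basis for normalized Lebesgue measure. We expand

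$$G(\theta)(x,y)=\sum_{l,\xi,\zeta}\gamma_{l\xi\zeta}\,e^{il\theta}\psi_\xi(x)\psi_\zeta(y).$$

With $|\cdot|$ the maximum norm, put

$$a_N=e^{-N}+\sup\big\{|\gamma_{l\xi\zeta}|^{1/6}:\max(|l|,|\xi|,|\zeta|)\ge N\big\}.$$

This sequence decreases faster than every power of $N$, and exponentially in the analytic case. Moreover, $|\gamma_{l\xi\zeta}|\le a_{|l|}^2a_{|\xi|}^2a_{|\zeta|}^2$.

Let $T(\theta)$ be the operator on $\ell^2(\mathbb Z^n)$ with entries $\sum_l\gamma_{l\xi\zeta}e^{il\theta}/(a_{|\xi|}a_{|\zeta|})$. Its $l$-th Fourier coefficient has Hilbert–Schmidt norm at most $a_{|l|}^2\sum_\xi a_{|\xi|}^2$. It is positive semi-definite because the integral operator of $G(\theta)$ is.

By Theorem 5.1, $T=F^*F$, where $E_N(F)$ decreases faster than every power, respectively exponentially. So $F$ is infinitely differentiable, respectively analytic. The same is true of the $\ell^2$–valued function $\varphi(x)=(a_{|\xi|}\psi_\xi(x):\xi\in\mathbb Z^n)$, and $\Phi(\theta,x)=F(\theta)\varphi(x)$ is the required feature map. ∎

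## 7 Summary

We have determined the smoothness available to the feature map in the formulation of [13]. A one-parameter family of smoothness $s$ has a feature map of smoothness $s/2$, with a constant independent of the inputs, except when $s=4,6,8,\dots$. At these exponents the constant for $m$ inputs is at least of order $\sqrt m$, even for strictly positive definite kernels. Jointly smooth or analytic one-parameter families on a torus have feature maps of the same kind. With two or more parameters, half of the smoothness is inherited for $s<2$ and is not inherited in general for $s>2$.

Several questions remain. At the exceptional exponents we have proved no upper bound for $m$ inputs, and it would be interesting to know whether $\sqrt m$ is the true order. With several parameters, we have not decided whether $s=2$ gives a Lipschitz feature map with a constant independent of the inputs. Finally, the feature map of Section 5 comes from regularized least squares problems, and its numerical use in optimizing the atoms of (1.1) has yet to be tested.
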